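# Hierarchical Variational Inequalities with Tolerances: A Polynomial-Time Method and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchies of $N$ monotone variational inequalities or equilibrium problems on a full-dimensional rational polytope, where $N$ is part of the input and level $k$ has a tolerance $\varepsilon_k>0$. A chain of sets has *slack* $\kappa$ if level $k$ keeps all $\varepsilon_k$-solutions and only $\kappa\varepsilon_k$-solutions. For levels given by linear programming models, which cover affine monotone operators with convex quadratic and Euclidean norm terms, we construct in polynomial time a chain whose slack is polynomial in the input length $L$. No error bound is assumed. Under the Exponential Time Hypothesis, slack $L^{o(1)}$ cannot be achieved in polynomial time, even for affine operators with skew-symmetric linear part. For these operators and slack $1$, approximating a solution is PSPACE-complete and recognizing a solution is EXPTIME-complete.

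*Key words and phrases:* Hierarchical variational inequality, Mixed equilibrium problem, Tolerance, Polynomial-time algorithm, Computational complexity.

## 1. Introduction

Let $C_0\subset\mathbf R^n$ be a polytope with nonempty interior, given by rational inequalities. By a *bifunction* we always mean a map $\Theta:C_0\times C_0\to\mathbf R$ such that
$$\Theta(x,x)=0,\qquad \Theta(x,y)+\Theta(y,x)\le0,\qquad\forall x,y\in C_0 .$$
For $C\subset C_0$ and $\varepsilon\ge0$, put
$$\mathrm{EP}_\varepsilon(\Theta,C)=\{x\in C:\Theta(x,y)\ge-\varepsilon,\ \forall y\in C\}.$$
The main example is
$$\Theta(x,y)=\langle Mx+q,y-x\rangle+\varphi(y)-\varphi(x),\tag{1.1}$$
where $M+M^T$ is positive semidefinite and $\varphi$ is convex. We call $\Theta$ *affine* if $\varphi=0$, and *skew* if also $M^T=-M$. The skew bifunctions are the antisymmetric functions that are affine in each variable. They include linear objectives and zero-sum matrix games.

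The exact hierarchical problem asks for a point of $S_N$, where $S_0=C_0$ and $S_k=\mathrm{EP}_0(\Theta_k,S_{k-1})$. Ceng and Wen [2] treat a problem of this form in Hilbert space, with two variational inequalities placed above a mixed equilibrium problem and a minimization problem. Their implicit scheme needs an iterated limit, and their explicit scheme needs an error bound. We ask what it costs to process a hierarchy without an error bound, and how the cost grows with the number of levels.

The sets $S_k$ depend discontinuously on the data, as minimizing $\delta x$ on $[-1,1]$ shows. We therefore give each level a tolerance.

**Problem.** Given bifunctions $\Theta_1,\dots,\Theta_N$ and rational numbers $\varepsilon_1,\dots,\varepsilon_N>0$, find nonempty compact convex sets $C_1,\dots,C_N$ such that
$$\mathrm{EP}_{\varepsilon_k}(\Theta_k,C_{k-1})\subset C_k\subset \mathrm{EP}_{\kappa\varepsilon_k}(\Theta_k,C_{k-1}),\qquad k=1,\dots,N,\tag{1.2}$$
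and a point of $C_N$. We call these sets a *chain with slack* $\kappa\ge1$.

The right inclusion guarantees the quality of the points kept. The left inclusion prevents a method from discarding candidates among which later levels should choose.

A minimization level adds only one inequality to $C_{k-1}$. In a variational inequality, however, $C_{k-1}$ occurs twice, as the range of $x$ and as the range of $y$. Eliminating $y$ by duality thus gives descriptions of size exponential in $N$.

Let $L$ be the binary length of the input, including the tolerances. We prove the following.

- For levels with linear models (Definition 2.1), which include all rational affine levels, a chain with slack $L^{O(1)}$ can be computed in time $L^{O(1)}$ (Theorem 3.1).
- Under the Exponential Time Hypothesis (ETH), slack $L^{o(1)}$ is impossible in polynomial time, even for skew levels (Theorem 3.2).
- For skew levels and slack $1$, finding a point near $C_N$ is PSPACE-complete, and membership in $C_N$ is EXPTIME-complete (Theorems 3.2 and 3.3).

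## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $h_C$ for the support function of $C$. The symbol $\log$ has base $2$. All input data are rational, and time is counted in bit operations.

The next lemma collects standard facts on the ellipsoid method. "Weak" means up to an error $\delta$, at a cost polynomial in $\log(1/\delta)$.

**Lemma 2.1** (see [6, Chapter 4]). *Let $K\subset B(0,2^b)$ be closed and convex and contain a ball of radius $2^{-b}$.*

(i) *Weak separation for $K$ and weak linear optimization over $K$ reduce to each other in polynomial time. Either allows weak minimization over $K$ of a Lipschitz convex function that can be evaluated to any accuracy.*

(ii) *From weak separation one can compute in polynomial time a point $z$ and a parallelotope $E=-E$, of bit size polynomial in $n$ and $b$, such that $z+E\subset K\subset z+pE$, where $p=4n^2$.*

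Part (ii) follows from the weak Löwner–John ellipsoid by inscribing a parallelotope and rounding.

The following input format is a polyhedral, approximate version of the conic representations of Juditsky and Nemirovski [10].

**Definition 2.1.** A *linear model of $\Theta$ with error $\varepsilon$* is a polytope $\mathcal P$, given by rational inequalities in variables $(x,v,t,\zeta)$, such that
$$\vartheta(x,y)=\min\{t+\langle v,y\rangle:(x,v,t,\zeta)\in\mathcal P\}$$
satisfies $|\vartheta+\Theta|\le\varepsilon$ on $C_0\times C_0$.

Note that $\vartheta$ is convex in $x$ and concave in $y$.

**Lemma 2.2.** *In (1.1), let $\varphi$ be the maximum of finitely many listed functions, each a sum of a convex quadratic and Euclidean norms of affine maps. Then a linear model with error $\varepsilon$ can be computed in time polynomial in the length of the data and $\log(1/\varepsilon)$.*

*Proof.* The function $\psi(x)=\langle Mx+q,x\rangle+\varphi(x)$ has the same form as $\varphi$, and
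$$-\Theta(x,y)=\psi(x)-\langle Mx+q,y\rangle-\varphi(y).$$
Diagonalize the quadratics rationally, write $s^2\le t$ as $\|(2s,t-1)\|\le t+1$, and bound the auxiliary variables. The cone $\{\|a\|\le t\}$ has lifted polyhedral approximations of relative error $\delta$ and size polynomial in the dimension and $\log(1/\delta)$ [1], and these can be taken rational [11].

Hence, up to $\varepsilon/2$ on $C_0$, both $\psi$ and $\varphi$ are values of linear programs of polynomial size whose right-hand sides are affine in the argument. Use the primal program for $\psi(x)$ and the dual program for $\varphi(y)$. The latter expresses $-\varphi(y)$, up to $\varepsilon/2$, as a minimum of affine functions of $y$. By Cramer's rule, all variables can be confined to a box of polynomial bit size. ■

**Definition 2.2.** A *block* is a list $u=(u_1,\dots,u_m)$ of rational affine functions of $x$ and auxiliary variables $\xi$, such that $\{u\ge0\}$ is bounded. It defines a concave function and a compact convex set,
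$$\phi(x)=\max_{\xi:\,u(x,\xi)\ge0}\ \sum_i\ln u_i(x,\xi),\qquad Q=\{x:\phi(x)\ge0\}.$$

Up to a dilation about a given point, the curved boundary of $Q$ can be replaced by linear cuts. It is essential below that their number does not depend on $m$.

**Lemma 2.3.** *Let $z$ be rational and $\phi(z)\ge2\cdot4^{-b}$, where $b\ge1$ is an integer. In time polynomial in $b$ and the length of the data, one can compute a vector $\bar\xi$ and at most $2nb$ linear inequalities in $x$, valid on $Q$, with the following properties. Put $\bar u=u(z,\bar\xi)$.*

(i) *We have $\bar u>0$ and $\prod_i\bar u_i\ge1$. If $u(z,\xi)\ge0$, then $u(z,\xi)\le4m\bar u$.*

(ii) *If $u(x,\xi)\ge0$ and $x$ satisfies these inequalities, then $z+(x-z)/d\in Q$ for every $d\ge2^{11}n^2m^4$.*

*Proof.* We use the elementary estimates
$$\ln(1+s)\ge s-s^2,\qquad \ln(1+w)\le(1-s)w+s^2\qquad(|s|\le\tfrac12,\ w>-1).\tag{2.1}$$
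Put $\theta_0=2^{-b}$. Compute $\bar\xi$ such that
$$\sigma:=\sum_i\ln\bar u_i\ge\phi(z)-\theta_0^2/16 .$$
This is possible by Lemma 2.1: if $U\ge2$ bounds all $u_i$ on $\{u\ge0\}$, the maximizer has $u_i\ge U^{1-m}$, so one may work on $\{u\ge U^{-m}\}$. Note that $\sigma\ge\theta_0^2$.

The functions $w_i=u_i/\bar u_i-1$ are linear in $(x-z,\xi-\bar\xi)$. Let $W$ be the subspace of values $w(z,\xi)$, and let $P$ be the orthogonal projection onto $W^\perp$. Then $Pw$ depends only on $x$, and it is itself a value of $w(x,\cdot)$.

Let $e=\mathbf 1-P\mathbf 1\in W$. By (2.1), a step of length $\theta_0/4$ along $e$ increases $\sum\ln u_i$ by at least $\theta_0\|e\|/4-\theta_0^2/16$. Therefore $\|e\|\le\theta_0/2$. If $w\in W$ and $w\ge-\mathbf 1$, then
$$\|w\|_1\le\langle\mathbf 1,w\rangle+2m=\langle e,w\rangle+2m\le\tfrac14\|w\|_1+2m .$$
So $\|w\|_1\le3m$, which proves (i).

Choose a rational $\sigma'\in[\sigma,2\sigma]$ and put $\ell(x)=\sigma'+\langle\mathbf 1,Pw\rangle$. Rational diagonalization gives a function $\nu(x)$, the largest modulus of $n$ linear forms in $x-z$, such that $\nu\le\|Pw\|\le2n\nu$. Our inequalities are
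$$\tfrac12\theta\,\nu(x)\le\theta^2+\ell(x),\qquad\theta=2^{-1},\dots,2^{-b}.\tag{2.2}$$
To see that they are valid, suppose $\sum\ln u_i(x,\xi)\ge0$. Applying (2.1) with $s=\theta w_i/\|w\|$ (the case $w=0$ is trivial), we get
$$\theta\|w\|\le\theta^2+\sigma+\langle\mathbf 1,w\rangle\le\theta^2+\ell(x)+\tfrac12\theta_0\|w\|,$$
and (2.2) follows.

For (ii), put $t=\|Pw\|$. If $t>4m^2$, then some $w_i>4m$, because $w\ge-\mathbf 1$. Hence
$$\prod_i(1+w_i/d)\ge(1+4m/d)(1-m/d)\ge1,$$
which proves the claim in this case.

If $t\le4m^2$, put $s=t/(32nm^2)\le\frac18$. By (2.2), $\ell(x)\ge\theta(2s-\theta)$. If $s\ge\theta_0$, choose $\theta\in(s/2,s]$; otherwise choose $\theta=\theta_0$. In both cases $\ell(x)\ge s^2/2-2\sigma$. Thus
$$\sigma+\sum_i\ln\Big(1+\frac{(Pw)_i}d\Big)\ge\sigma+\frac{s^2/2-4\sigma}{d}-\frac{t^2}{d^2}\ge0 .$$
Since $Pw/d$ is a value of $w$ over $z+(x-z)/d$, this proves (ii). ■

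**Lemma 2.4** (see [16]). *For every Turing machine there are a rational square matrix $A$ with $\|Ax\|_1\le\|x\|_1/8$ and a polynomial-time encoding of inputs as nonzero rational vectors $x_0$, with the following property. Put $\Phi x=(Ax)_+$. If the machine does not halt, then $(\Phi^tx_0)_1=0$ for all $t$. If it halts, then $(\Phi^tx_0)_1\ne0$ for some $t$ polynomial in the input length and the halting time.*

The simulation in [16] uses affine maps and the function $s_+-(s-1)_+$. To obtain the form above, store the two terms separately, add a constant coordinate, and scale $A$ using positive homogeneity.

## 3. Main Results

Our method copies an old inequality into the next level only when that level sharply reduces the range of the inequality. All other old inequalities are merged into one ellipsoid. The reduction in range pays for the copy, and the constraint $\prod u_i\ge1$ limits the total reduction.

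**Theorem 3.1.** *There is a polynomial-time algorithm which, given $C_0$, tolerances $\varepsilon_k>0$, and linear models of bifunctions $\Theta_k$ with errors $\varepsilon_k$ $(k=1,\dots,N)$, computes a chain (1.2) with $\kappa\le L^{O(1)}$ and a rational point of $C_N$. Each $C_k$ is returned as the intersection of a polytope with $k$ sets defined by blocks. The exponents in the running time and in the slack are absolute constants.*

*Proof.* By scaling, we may assume $\varepsilon_k=1$ for all $k$. The proof has six steps.

**Step 1.** *Bounds fixed in advance.* At level $k$, write $C=C_{k-1}$, omit the index $k$ from $\Theta,\vartheta,\mathcal P$, and put
$$g(x)=\max_{y\in C}\vartheta(x,y),\qquad K=\{x\in C:g(x)\le2\}\supset\mathrm{EP}_1(\Theta,C).$$
We shall always have $C_k\supset K$. Since $\vartheta(y,y)\le1$, the minimax theorem gives $x^*\in C$ with $g(x^*)\le1$. If $G\ge1$ bounds all the models on $C_0\times C_0$, convexity gives $K\supset x^*+(C-x^*)/G$. So the inradius decreases by a factor of at most $G$ per level.

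Write the inequalities of $\mathcal P$ as $s_l\ge0$. Apply Hoffman's bound [7] with $x$ fixed. After multiplying the $s_l$ by a number of polynomial bit size, we obtain
$$x,y\in C_0,\quad s_l(x,v,t,\zeta)\ge-1\ \ \forall l\quad\Longrightarrow\quad\vartheta(x,y)\le t+\langle v,y\rangle+1.\tag{3.1}$$
We can therefore fix an integer $b=L^{O(1)}$, before the algorithm starts, such that:

- $C_0\subset B(0,2^b)$, and at every level $K$ contains a ball of radius $p2^{-b}$, where $p=4n^2$;
- on each polytope $\{s_l\ge-1\ \forall l\}$, the quantities $1+s_l$, $\|v\|$ and $4+|t+\langle v,y\rangle|$ for $y\in C_0$ are at most $2^b$.

**Step 2.** *The stored description.* The set $C$ is stored as a polytope in $x$ intersected with the sets of $k-1$ blocks. Different blocks have separate auxiliary variables. We maintain two properties.

(a) Each block has a point $(x',\xi')$ with $x'\in C_0$ at which all its functions are at least $1$ and their product is at least $2$.

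(b) Each block function $u_i$ has a *cap* $a_i$, an integer power of $2$, such that $u_i(x,\xi)\le a_i$ whenever $x\in C$ and all functions of that block are nonnegative at $(x,\xi)$.

Since $C\ne\emptyset$, the product of the caps of each block is at least $1$. In particular,
$$\Pi:=\sum_i\log a_i\ge0,\tag{3.2}$$
where the sum runs over all blocks. Initially there are no blocks and $\Pi=0$.

**Step 3.** *Approximation of $C$ about a central solution.* By Lemma 2.1, compute $z$ and $E$ with $z+E\subset K\subset z+pE$. Then $B(z,2^{-b})\subset K$.

For a block and its point $x'$ from (a), the point $z+2^{-2b-1}(z-x')$ lies in $C$. Concavity gives $\phi(z)\ge2^{-2b-2}$. So Lemma 2.3 applies to every block, with $b+2$ in place of $b$.

Call the inequalities of the stored polytope and the resulting cuts *plain*. There are at most $L+2nN(b+3)$ of them. Consider the system formed by the plain inequalities and all block inequalities $u_i\ge0$, and let $m$ be its number of rows. Let $\Delta$ collect $x-z$ and all the vectors $\xi-\bar\xi$, and put $\pi\Delta=x-z$. After deleting constant plain inequalities, we can write the system as
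$$w_i(\Delta)\ge-1,$$
with $w_i$ linear. For block indices, $w_i=u_i/\bar u_i-1$. For plain indices, $|w_i|\le2^{2b+1}$ on $C_0$, because the inequality holds on $B(z,2^{-b})$.

Put
$$d=2^{11}n^2m^4,\qquad\Lambda=2^{14}m(p+1).$$
For a plain index let $r_i=2^{2b+1}$. For a block index let $r_i$ be the least power of $2$ such that $r_i\ge1$ and $a_i\le\Lambda r_i\bar u_i$. Let $J=\{i:r_i>1\}$, and define
$$|\Delta|^2=\sum_i\frac{w_i(\Delta)^2}{r_i^2},\qquad D=\{\pi\Delta:\ |\Delta|\le1,\ w_i(\Delta)\ge-1\ \ \forall i\in J\}.$$
The system is bounded, so $|\cdot|$ is a norm. We claim that
$$d^{-1}D\subset C-z\subset\Lambda mD.\tag{3.3}$$
Indeed, $|\Delta|\le1$ implies $w_i\ge-1$ for $i\notin J$. So the vectors defining $D$ satisfy the whole system, and Lemma 2.3(ii) gives the first inclusion. Conversely, a point of $C$ has a lift with $-1\le w_i\le\Lambda r_i$ for all $i$, which gives the second.

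Let $|\cdot|_*$ be the dual norm, so that $|w_i|_*\le r_i$. For $v\in\mathbf R^n$ and $\lambda\in\mathbf R^J$, put
$$\Gamma(v,\lambda)=\Big|\frac{\pi^Tv}{6d}+\sum_{i\in J}\lambda_iw_i\Big|_* .$$
Lagrange duality gives
$$\frac{h_D(v)}{6d}=\min_{\lambda\ge0}\Big\{\sum_{i\in J}\lambda_i+\Gamma(v,\lambda)\Big\}.\tag{3.4}$$
Now $\Gamma^2$ is a positive semidefinite quadratic form in only $n+|J|$ variables. By rounding a Cholesky factor, compute $n+|J|$ rational linear forms $Z=(Z_l)$ such that
$$\big|\,\|Z(v,\lambda)\|-\Gamma(v,\lambda)\big|\le1\qquad\text{for }\|v\|\le2^b,\ \|\lambda\|_\infty\le2.\tag{3.5}$$

**Step 4.** *The next set.* Form a new block with auxiliary variables $(v,t,\zeta,\lambda)$ and functions
$$1+s_l,\qquad4-t-\langle v,z\rangle,\qquad1+r_i\lambda_i,\quad2-\lambda_i\ \ (i\in J),\qquad3\pm Z_l(v,\lambda).\tag{3.6}$$
Let $Q$ be its set, and define
$$C_k=C\cap(z+pE)\cap Q .$$

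Let $x\in K$. By the minimax theorem there is $(x,v,t,\zeta)\in\mathcal P$ with $t+h_C(v)\le2$. In particular $t+\langle v,z\rangle\le2$. Monotonicity of $\Theta$ and $z\in K$ give
$$t+\langle v,z\rangle\ge\vartheta(x,z)\ge-\vartheta(z,x)-2\ge-4 .$$
Hence $h_{C-z}(v)\le6$, and $h_D(v)\le6d$ by (3.3). By (3.4) there is $\lambda\in[0,1]^J$ with $\Gamma(v,\lambda)\le1$. At this point all functions (3.6) are at least $1$, and the second is at least $2$. This proves $K\subset C_k$, and also (a) for the new block.

Conversely, let $x\in C_k$, and choose auxiliary variables making (3.6) nonnegative. By (3.5), $\Gamma(v,\lambda)\le3(n+|J|)+1$. Since $\lambda_i\ge-1/r_i$ and $|w_i|_*\le r_i$, replacing $\lambda$ by its positive part increases $\Gamma$ by at most $|J|$. So (3.4) gives
$$h_D(v)\le6d\,(3n+6|J|+1)\le60dm .$$
By (3.1) and (3.3), $g(x)\le5+60d\Lambda m^2$. Thus (1.2) holds at this level with
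$$\kappa=6+60d\Lambda m^2.\tag{3.7}$$

**Step 5.** *The number $m$ stays polynomial.* The five types of functions in (3.6) may be given the caps $2^b,\ 2^b,\ 4r_i,\ 4,\ 8$, respectively. The new block therefore adds to $\Pi$ at most
$$b(L+1)+6n+\sum_{i\in J}(\log r_i+10).\tag{3.8}$$

We next lower some old caps. Let $x\in C_k$, and let $u(x,\xi)\ge0$ in an old block. The point $x''=z-(x-z)/p$ belongs to $K$, so it also has a lift with $u\ge0$. Since $z=(x+px'')/(p+1)$, Lemma 2.3(i) gives
$$u_i(x,\xi)\le4m(p+1)\bar u_i .$$
If $i\in J$, minimality of $r_i$ gives $a_i>\Lambda r_i\bar u_i/2$. Hence $u_i(x,\xi)<a_i/(2^{11}r_i)$, and we take this number as the new cap. The other caps are unchanged, so (b) holds for $C_k$.

Each block index in $J$ thus removes $\log r_i+11$ from $\Pi$, which is one more than it contributes to (3.8). If $j_k$ is the number of block indices in $J$ at level $k$, then
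$$\Pi_k\le\Pi_{k-1}+f-j_k,\qquad f=b(L+1)+6n+(2b+11)\big(L+2nN(b+3)\big).$$
The number $f=L^{O(1)}$ does not depend on $m$. By (3.2),
$$\Pi_k\le Nf,\qquad\sum_kj_k\le Nf .$$
The new block has at most $L+1+2n+4|J|$ functions. Summing over the levels, we obtain $m=L^{O(1)}$ throughout. So (3.7) is polynomial in $L$.

**Step 6.** *Running time.* Only the polytope, the blocks and the caps are retained between levels. The bit sizes of $z$ and $E$ are polynomial in $n$ and $b$. In each block $\bar u_l\le a_l$ and $\prod\bar u_l\ge1$, so a block index in $J$ satisfies $r_i\le a_i/\bar u_i\le2^{\Pi}\le2^{Nf}$. The caps therefore have polynomial bit size.

The inequalities of $C_0$ show that $|\Delta|\le1$ implies $\|\pi\Delta\|\le2^{3b+2}$. Together with $|w_i|_*\le r_i$, this bounds the entries of the Cholesky factor by $2^{L^{O(1)}}$. Keeping $O(b+\log m)$ binary places suffices for (3.5). Hence all stored data have bit size bounded by one fixed polynomial in $L$.

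It remains to supply weak separation for $K$. Each lifted set $\{u\ge0,\ \prod u_i\ge1\}$ has an explicit separation procedure. By (a), it contains a ball of radius $2^{-L^{O(1)}}$. Lemma 2.1 gives weak optimization, and then weak separation, for its projection. These projections and the stored polytope contain a common ball of radius $2^{-b}$, so we obtain weak separation for $C$.

We can now maximize the concave function $\vartheta(x,\cdot)$ over $C$. If $g(x)\le2$ is violated, linear programming duality for $\vartheta(\cdot,y)$ at an approximate maximizer $y$ gives a cut. A point of $C$ that nearly satisfies $g\le2$ is near $K$, since $g(x^*)\le1$. These reductions are nested only a constant number of times, so each level takes polynomial time. The last center $z$ is a rational point of $C_N$. ■

Lemma 2.2 gives the following consequence.

**Corollary 3.1.** *For any number of levels (1.1), with $\varphi_k$ as in Lemma 2.2 and arbitrary positive rational tolerances, a chain with polynomial slack can be computed in polynomial time.*

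When an error bound is available, chains also locate the exact solution set.

**Corollary 3.2.** *In Corollary 3.1, suppose an integer $\gamma\ge1$ is given such that each $\Theta_k$ is $\gamma$-Lipschitz in each variable and*
$$\operatorname{dist}(x,S_k)\le\gamma\max_{y\in S_{k-1}}\big(-\Theta_k(x,y)\big),\qquad\forall x\in S_{k-1}.$$
*Then a set $C_N$ with $S_N\subset C_N\subset S_N+B(0,\delta)$ can be computed in time polynomial in the length of the data, $\log\gamma$ and $\log(1/\delta)$.*

*Proof.* Put $\delta_k=(3\gamma^2\kappa)^{k-N}\delta$ and $\varepsilon_k=\gamma\delta_{k-1}$. The slack guaranteed for these tolerances is polynomial in $\log\kappa$ and the other size parameters. We can therefore choose $\kappa$, polynomial in those parameters, to exceed it.

Suppose $S_{k-1}\subset C_{k-1}\subset S_{k-1}+B(0,\delta_{k-1})$. Then $S_k\subset\mathrm{EP}_{\varepsilon_k}(\Theta_k,C_{k-1})\subset C_k$. If $x\in C_k$, its nearest point in $S_{k-1}$ is a $(\kappa+1)\varepsilon_k$-solution over $S_{k-1}$. Hence $\operatorname{dist}(x,S_k)\le\delta_{k-1}+\gamma(\kappa+1)\varepsilon_k\le\delta_k$. ■

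We next show that slack is needed. We use ETH in the following form [8]: for some $c>0$, satisfiability of 3-CNF formulas with $m$ variables and clauses in total cannot be decided in time $O(2^{cm})$.

**Theorem 3.2.**

(a) *Assume ETH, and let $\kappa(L)=L^{o(1)}$. No polynomial-time algorithm finds, for every skew hierarchy, a point within distance $1/5$ of the last set of some chain with slack $\kappa(L)$.*

(b) *For slack $1$, finding a point within distance $1/5$ of $C_N$ is PSPACE-hard. This holds for skew levels on a product of simplices, with $|\Theta_k|\le1$ and all $\varepsilon_k=1/4$.*

(c) *For affine levels and slack $1$, a point within distance $\delta$ of $C_N$ can be found in space polynomial in $L$ and $\log(1/\delta)$.*

*Proof.* **Step 1.** *A game on integers.* Let $A_1,\dots,A_k$ be nonempty finite sets of integers, and let $\sigma_*$ be an integer. Put $\Sigma_j=\sigma_*+A_k+\dots+A_{j+1}$, with $\Sigma_k=\{\sigma_*\}$. Define statements $T_j(\sigma)$ for $\sigma\in\Sigma_j$ by
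$$T_0(\sigma)\iff\sigma\ne0,\qquad T_j(\sigma)\iff T_{j-1}(\sigma+c)\text{ is false for every }c\in A_j .$$
The choice $A_j=\{0\}$ gives negation. So $T_k(\sigma_*)$ can express any quantified subset-sum statement.

Recall the standard encoding of a 3-CNF formula, with one decimal digit per clause. Each variable offers two numbers, which record the literals made true by its two values. Clause $i$ offers $0$, $10^i$ and $2\cdot10^i$. An assignment satisfies the formula exactly when the clause choices can make every digit of the sum equal to $3$. Hence a quantified formula of size $m$ becomes a statement $T_k(\sigma_*)$ with $k=O(m)$, $|A_j|\le3$, and integers of $O(m)$ bits.

**Step 2.** *The hierarchy.* Fix an integer $\kappa\ge1$, and an integer $\beta\ge1$ with $|\sigma|<2^\beta$ on $\Sigma_0$. Put $s=4\beta\kappa^{k+1}$ and $\eta_j=\kappa^{j-k-1}/4$.

Let $X$ be the set of nonnegative arrays $(x_{p,r})$ with $\sum_rx_{p,r}\le1$ for each $p$, where $p$ runs over the first $s$ primes and $r\in\mathbf Z/p\mathbf Z$. Let $e_\sigma\in X$ be the indicator of the residues of $\sigma$, and put
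$$f_\sigma(x)=\frac1s\sum_px_{p,\sigma},\qquad[x,y]_c=\frac1s\sum_{p,r}x_{p,r}\,y_{p,r+c}\in[0,1].$$
Then $[e_\sigma,y]_c=f_{\sigma+c}(y)$ and $[x,e_{\sigma+c}]_c=f_\sigma(x)$.

Take $C_0=X^{k+1}$, with points $x=(x^0,\dots,x^k)$, and use the following skew levels in order.

- Stage $0$ is the level $f_0(y^0)-f_0(x^0)$, with tolerance $\eta_0$.
- Stage $j$, for $1\le j\le k$, has one level $[y^j,x^{j-1}]_c-[x^j,y^{j-1}]_c$ for each $c\in A_j$, with tolerance $\eta_j$.
- The last level is $f_{\sigma_*}(x^k)-f_{\sigma_*}(y^k)$, with tolerance $\eta_0$.

Consider any chain with slack $\kappa$. Let $e^j_\sigma$ have $e_\sigma$ in position $j$ and zeros elsewhere. We claim that, for $\sigma\in\Sigma_j$:

(T) if $T_j(\sigma)$ is true, then $e_\sigma^j\in C_{N-1}$;

(F) if $T_j(\sigma)$ is false, then $f_\sigma(x^j)\le\eta_{j+1}$ for every $x$ that survives stage $j$.

At stages other than $j$ we have $\Theta(e^j_\sigma,\cdot)\ge0$, so for (T) only stage $j$ needs checking. For $j=0$, a nonzero $\sigma\in\Sigma_0$ has at most $\beta$ prime divisors. Thus $f_0(e_\sigma)\le\eta_0$, which gives (T). Testing with $y=0$ gives (F).

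Let $j\ge1$. If $T_j(\sigma)$ is true, then (F) for $j-1$ gives
$$-\Theta(e^j_\sigma,y)=f_{\sigma+c}(y^{j-1})\le\eta_j$$
at every level of stage $j$. This proves (T). If $T_j(\sigma)$ is false, then $e^{j-1}_{\sigma+c}\in C_{N-1}$ for some $c\in A_j$. Testing the corresponding level with this point gives $f_\sigma(x^j)\le\kappa\eta_j$. This proves (F).

It follows that $f_{\sigma_*}(x^k)\ge3/4$ on $C_N$ if $T_k(\sigma_*)$ is true, and $f_{\sigma_*}(x^k)\le1/4$ on $C_N$ otherwise. Since $f_{\sigma_*}$ is $1$-Lipschitz, any point within $1/5$ of $C_N$ decides the statement. Taking $\kappa=1$ proves (b), because quantified 3-CNF satisfiability is PSPACE-complete.

**Step 3.** *Proof of* (a). Fix an odd $k\ge3$. Encode satisfiability of a formula of size $m$ as in Step 1. Merge its $O(m)$ existential choices into $(k-1)/2$ groups, each with $2^{O(m/k)}$ possible sums. This gives a statement $T_k(\sigma_*)$.

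Apply Step 2 with $\kappa=2^{\lceil m/k^2\rceil}$. For large $m$, the instance has length and construction time $2^{O(m/k)}$, with an absolute implied constant, and $\kappa(L)\le\kappa$. A polynomial-time algorithm would therefore decide satisfiability in time $2^{O(m/k)}$. For large $k$ this contradicts ETH.

**Step 4.** *Proof of* (c). Scale so that $\varepsilon_j=1$, and put $g_j(x)=\max_{y\in C_{j-1}}(-\Theta_j(x,y))$. Each $g_j$ is convex and vanishes at an exact solution over $C_{j-1}$. As in Step 1 of Theorem 3.1, there are $b=L^{O(1)}$ and $z$ such that
$$B(z,2^{-b})\subset C_N\subset C_0\subset B(0,2^b),$$
and each $\Theta_j$ is $2^b$-Lipschitz in each variable. Extending the segment from a zero of $g_j$ past $z$ shows that $g_j(z)\le1-2^{-2b-2}$.

Let $G_0=C_0\cap\omega\mathbf Z^n$ and $G_j=\mathrm{EP}_1(\Theta_j,G_{j-1})$. Membership in $G_N$ can be tested recursively in space polynomial in $L$ and $\log(1/\omega)$.

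Suppose $n\omega\le\eta\le2^{-3b-3}$, and that the Hausdorff distance between $G_j$ and $C_j$ is at most $\eta$ for all $j<k$. For $j\le k$, maximizing over $G_{j-1}$ instead of $C_{j-1}$ then changes $g_j$ by at most $2^b\eta$. Put $x'=x+2^{3b+3}\eta(z-x)$.

If $x\in G_k$, convexity gives $x'\in C_k$. If $x\in C_k$, then $B(x',\eta)\subset C_0$ and $g_j(x')\le1-2^{b+1}\eta$ for $j\le k$, so a grid point nearest to $x'$ belongs to $G_k$. Hence the Hausdorff distance at level $k$ is at most $2^{4b+5}\eta$. The argument includes $k=0$.

For $\delta\le1$ it therefore suffices to take $\omega=2^{-(4b+5)(N+1)}\delta/n$ and search the grid for a point of $G_N$. ■

Exact recognition of a solution is intractable without any complexity hypothesis.

**Theorem 3.3.** *For skew levels, positive rational tolerances and slack $1$, deciding whether a given rational point belongs to $C_N$ is EXPTIME-complete. It can be done in time $2^{O(N)}L^{O(1)}$, and it cannot be done in polynomial time.*

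*Proof.* **Step 1.** *The upper bound.* Suppose $C_{k-1}$ is the projection of $\{G(x,\xi)\le g\}$. By linear programming duality, $C_k$ is obtained by adding variables $\lambda\ge0$ and the constraints
$$G^T\lambda=(-M_kx-q_k,\,0),\qquad\langle q_k,x\rangle+\langle g,\lambda\rangle\le\varepsilon_k .$$
The total number of rows and columns grows by a constant factor, and no new coefficients other than $0$, $\pm1$ and signed input entries appear. Linear programming gives the stated time.

**Step 2.** *A convex function that records a computation.* Fix a language in EXPTIME, and a machine that halts in exponential time on its members and runs forever otherwise. Take $\Phi$ and $x_0$ from Lemma 2.4. For $e\in\{0,1\}$, put
$$c^e(x)=\|\Phi x\|_1+\tfrac18(\|x\|_1+e|x_1|),\qquad V^e_1(x,y)=c^e(x)+\|y-\Phi x\|_1 .$$
Since $a_++|y-a_+|=\max\{y,-y,2a-y\}$, the function $V^e_1$ is sublinear and polyhedral.

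Let $V^e_T(x,y)$ be the minimum of $\sum_{t=1}^TV_1^e(z_{t-1},z_t)$ over paths with $z_0=x$ and $z_T=y$. The first and last terms give a lower bound, and a path through $0$ gives an upper bound:
$$\tfrac18\|(x,y)\|_1\le V^e_T(x,y)\le\|(x,y)\|_1.\tag{3.9}$$

Put $U^e_0=\|\cdot\|_1$ and $U^e_T=V^e_T(\cdot,0)$. By induction, $U_T^e$ is $1$-Lipschitz for $\|\cdot\|_1$ and $U^e_{T+1}=c^e+U^e_T\circ\Phi$. Indeed, $y=\Phi x$ minimizes $\|y-\Phi x\|_1+U^e_T(y)$, while $c^e$ and $\Phi$ have Lipschitz constants $3/8$ and $1/8$. Consequently
$$U^1_T(x_0)-U^0_T(x_0)=\tfrac18\sum_{t<T}|(\Phi^tx_0)_1|.\tag{3.10}$$
For $T=2^k$ with $k$ polynomial in the input length, this is positive exactly for members of the language.

**Step 3.** *Doubling $T$ with six levels.* All our sets will be products of factors called *registers*. A register *stores* a sublinear function $g$ if its projection on designated coordinates $v$ has support function $\gamma g$, for a known rational $\gamma>0$.

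Suppose that one or two distinct registers store functions $g_l$, with constants $\gamma_l$. Let $S(v)=\sum_lg_l(B_lv)$ for given matrices $B_l$, and assume $\|v\|_\infty/\rho\le S(v)\le\rho\|v\|_\infty$. Take an unused register $\{(v,t):\|v\|_\infty\le t\le1\}$, and put
$$\psi(x,y)=t(x)+\frac1\rho\sum_l\frac{\langle v^l(y),B_lv(x)\rangle}{\gamma_l}.$$
Here $v^l(y)$ denotes the designated coordinates of $y$ in register $l$.

We have $\psi(x,y)\ge t-S(-v)/\rho\ge0$, and $\psi(x,y)=0$ when $x$ vanishes in the new register. So the skew level $\psi(y,x)-\psi(x,y)$, with tolerance $1$, imposes exactly $t+S(v)/\rho\le1$. It leaves the other registers unchanged.

Next maximize $t$ with tolerance $1/(2\rho^2)$. The projection of the new register on $v$ becomes $\{S(v)\le1/(2\rho)\}$, because this inequality implies $\|v\|_\infty\le\frac12$. The register contains $(0,1)$ and stores the polar function
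$$S^\circ(a)=\max\{\langle a,v\rangle:S(v)\le1\}.$$

Given two registers storing $V^e_T$, apply this construction to
$$S(x,x',y)=V^e_T(x,x')+V^e_T(x',y).$$
Then apply it twice to the function $(a,a')\mapsto S^\circ(a,0,a')=(V^e_{2T})^\circ(a,a')$. We obtain two registers storing $V^e_{2T}$. By (3.9), one constant $\rho$ works throughout.

For each $e$, start with two copies of the fixed polytope whose support function is $V_1^e$. After $O(k)$ levels, both $V^0_T$ and $V^1_T$ are stored for $T=2^k$.

**Step 4.** *Comparison.* Use two further registers $s_0,s_1\in[0,1]$. Let $v^e$ be the coordinates storing $V^e_T$, with constant $\gamma$. By (3.9),
$$\psi_e(x,y)=s_e(x)\Big(1+\frac{\langle v^e(y),(x_0,0)\rangle}{\gamma\|x_0\|_1}\Big)\ge0 .$$
The level $\psi_e(y,x)-\psi_e(x,y)$, with tolerance $1$, reduces the range of $s_e$ to $[0,\alpha_e]$, where
$$\alpha_e=\big(1+U^e_T(x_0)/\|x_0\|_1\big)^{-1}\in[\tfrac12,1].$$
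Maximizing $s_e$ with tolerance $\frac12$ reduces it further to $[\alpha_e-\frac12,\alpha_e]$. Finally, maximize $s_0-s_1$ with tolerance $\frac12$.

Consider the point with $s_0=s_1=\frac12$, with $0$ in the starting registers, and with $(0,1)$ in all others. It belongs to $C_{N-1}$, and it belongs to $C_N$ exactly when $\alpha_0\le\alpha_1$. By (3.10), this happens exactly when the input is not in the language. Since EXPTIME is closed under complement, the problem is EXPTIME-hard. The time hierarchy theorem excludes polynomial time. ■

## 4. Concluding Remarks

For hierarchies with linear models, polynomial slack removes the exponential dependence on the number of levels. Under ETH, subpolynomial slack does not.

Tolerances in lexicographic minimization go back at least to Waltz [18]. Diana et al. [3] let such tolerances vary within a range, and (1.2) is in that spirit. For two nested monotone variational inequalities, complexity bounds for inexact solutions are given by Lampariello, Priori and Sagratella [12] and by Dvurechensky et al. [4]. Shafiei, Kungurtsev and Marecek [15] study iterative methods for many levels of convex minimization.

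Lee et al. [13] address the exponential growth of optimality systems in games of ordered preference, a different model, through a smaller system of necessary conditions. Hardness results for multilevel linear programming [9, 17] concern leader–follower problems with nonconvex feasible regions. In Theorems 3.2(b) and 3.3, every $C_k$ is a convex polytope and every level is monotone.

Several ingredients are classical. The analytic center estimates in Lemma 2.3 are of the kind used in interior-point theory [14]. The nonnegative games in Theorem 3.2 realize Fulkerson's anti-blocking duality [5], and comparing integers through their residues is standard fingerprinting. The simulation of Turing machines is due to Siegelmann and Sontag [16].

Theorem 3.1 does not cover infinite-dimensional spaces or arbitrary nonexpansive mappings given by an oracle. Without an error bound, it guarantees (1.2) and makes no claim about the distance to $S_N$. We have not optimized its exponents, and we do not know whether slack $L^\delta$ is attainable in polynomial time for every fixed $\delta>0$.
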